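\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newcommand{\Real}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\F}{\mathcal F}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Hh}{\mathcal H}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}

\title{On monotonicity of functionals with variable exponent under Steiner symmetrization of concave functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\section*{Abstract}

In dimension $n\ge2$, the P\'olya--Szeg\"o inequality for $\int(1+|\nabla u|^2)^{p(x)/2}dx$ under Steiner symmetrization along $y$ is known to force a continuous exponent to be independent of $y$. We consider nonnegative functions vanishing on the boundary of a bounded convex cylinder. We show that this obstruction persists for functions with concave $u^\alpha$, for every $\alpha\in(0,1)$, and disappears at $\alpha=1$: for concave $u$ the inequality holds with every even convex exponent $p(y)\ge1$. Convexity of a higher power of $p-1$ is not sufficient. We also find all continuous nonnegative weights for which Steiner symmetrization does not increase the weighted surface area of convex bodies.

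MSC classes: 26D10, 49Q20, 52A40

}

\section{Introduction}

We write points of $\Real^n$ as $x=(x',y)$ with $y\in\Real$. For a measurable set $E$ let $E_{x'}=\{y:\ (x',y)\in E\}$. The Steiner symmetrizations of $E$ and of a function $u\ge0$ are
$$
E^*=\Big\{(x',y):\ |y|<\frac{|E_{x'}|}2\Big\},\qquad u^*=\int\limits_0^\infty\chi_{\{u>t\}^*}\,dt.
$$
Let $\Omega=\omega\times(-1,1)$, where $\omega\subset\Real^{n-1}$ is a bounded convex domain. Unless stated otherwise, $n\ge2$. If $u\in W^{1,1}_0(\Omega)$ is nonnegative, then $u^*\in W^{1,1}_0(\Omega)$, and the P\'olya--Szeg\"o inequality
\begin{equation}\label{PS}
\int\limits_\Omega\Phi(|\nabla u^*|)\,dx\le\int\limits_\Omega\Phi(|\nabla u|)\,dx
\end{equation}
holds for every convex nondecreasing $\Phi\ge0$, see, e.g., \cite{Br, CF}.

The integrand in (\ref{PS}) may also depend on $x'$ and $u$, see \cite{Br, ET}. Dependence on $y$ is more delicate. In \cite{Br, BN-CV} it enters through an even convex weight which multiplies the derivative $\partial_yu$ and leaves the other derivatives untouched. The weight is placed in the same way in the recent paper \cite{BCFM} on the decreasing rearrangement.

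Bankevich and Nazarov \cite{BN} (see also \cite{B}) studied the functionals
$$
\J(u)=\int\limits_\Omega|\nabla u|^{p(x)}dx,\qquad \I(u)=\int\limits_\Omega(1+|\nabla u|^2)^{\frac{p(x)}2}dx,
$$
where, as everywhere below, $p\ge1$ is continuous on $\overline\Omega$. For $n=1$ they described all exponents such that
\begin{equation}\label{main}
\I(u^*)\le\I(u)
\end{equation}
for every nonnegative $u\in W^{1,1}_0$. Such an exponent is even and convex, but this is not enough. A computer-assisted estimate shows that evenness together with convexity of $(p-1)^{0.37}$ is sufficient. For $n\ge2$ their answer is negative: (\ref{main}) can hold for all such $u$ only if $p$ does not depend on $y$ \cite[Theorem 5]{BN}.

We ask how far this negative result extends. For $0<\alpha\le1$ put
$$
\Cc_\alpha=\{u\in W^{1,1}_0(\Omega):\ u\ge0,\ \ u^\alpha\ \text{is concave in}\ \Omega\}.
$$
These classes shrink as $\alpha$ grows. They are invariant under symmetrization, since $E^*$ is convex for convex $E$. We prove that the negative result holds on $\Cc_\alpha$ for every $\alpha<1$ and fails on $\Cc_1$. For concave functions, (\ref{main}) is true in all dimensions with every even convex exponent $p(y)$. This includes exponents which are not admissible in \cite{BN} even for $n=1$.

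There are four further sections. Section 2 contains the negative results. We show there also that concavity of $u$ does not help for $\J$, and that an exponent admissible for $\I$ on $\Cc_1$ cannot depend on both $x'$ and $y$. In Section 3 we prove (\ref{main}) for even convex $p(y)$ whenever $u^*$ is concave. The main step is an inequality for weighted anisotropic perimeters of sets whose symmetrization is convex.

In Section 4 we show that the exponents $1+\tau q(y)$ are admissible on $\Cc_1$ for all $\tau>0$ and all cylinders if and only if $q$ is even and convex. Moreover, in every cylinder the best power that can replace $0.37$ on $\Cc_1$ is $1$. We do not obtain a criterion for a single exponent $p(y)$ in a single cylinder: there a gap remains between monotonicity in $|y|$, which is necessary, and convexity.

Section 5 gives a geometric counterpart. We describe the weights $a$ for which $\int_{\partial K}a\,d\Hh^{n-1}$ does not increase under symmetrization of convex bodies $K$. In particular, the polar moment of inertia $\int_{\partial K}|x|^2d\Hh^{n-1}$ has this property for every hyperplane through the origin.

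\section{Necessary conditions}

\begin{thm}\label{nec}
{\bf 1}. If $\J(u^*)\le\J(u)$ for all Lipschitz $u\in\Cc_1$, then $p$ does not depend on $y$.

{\bf 2}. If (\ref{main}) holds for all Lipschitz $u\in\Cc_1$, then either $p$ does not depend on $y$, or $p=p(y)$ is even and nondecreasing on $[0,1]$.

{\bf 3}. If for some $\alpha\in(0,1)$ inequality (\ref{main}) holds for all Lipschitz $u\in\Cc_\alpha$, then $p$ does not depend on $y$.
\end{thm}

The test functions of \cite{BN} vanish outside a thin cylinder, so they belong to no class $\Cc_\alpha$. We use instead small perturbations of a function which is locally independent of $y$.

Let $\gamma\in C_0^\infty(0,1)$ be extended evenly to $[-1,1]$. For small $|\delta|$ the map $T_\delta(y)=y+\delta\gamma(y)$ is a diffeomorphism of $[-1,1]$. Set
$$
\psi_0(y)=1-y^2,\qquad\psi_\delta=\psi_0\circ T_\delta^{-1}.
$$
Then $\psi_\delta=\psi_0$ outside the support of $\gamma$. Also $\psi_\delta^*=\psi_0$, because the set $\{\psi_\delta>1-r^2\}$ is the interval $(-r,r)$ shifted by $\delta\gamma(r)$. From $T_\delta^{-1}(y)=y-\delta\gamma+\delta^2\gamma\gamma'+O(\delta^3)$ we get
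\begin{equation}\label{exp}
\psi_\delta=\psi_0+2\delta\,y\gamma-\delta^2(y\gamma^2)'+O(\delta^3)\qquad\text{in}\ C^2[-1,1].
\end{equation}
In particular, $\psi_\delta''\le-1$ for small $|\delta|$.

We will use the following observation several times. If $w$ is smooth and positive, then a distribution which is nonnegative on all functions $w\zeta^2$, $\zeta\in C_0^\infty$, is nonnegative. Indeed, given a test function $\chi\ge0$, take $\zeta=\zeta_0\sqrt{(\chi+\sigma)/w}$ with a cutoff $\zeta_0$ equal to $1$ on the support of $\chi$, and let $\sigma\to+0$.

\begin{lm}\label{general}
Let $F(x,s)$ be continuous on $\overline\Omega\times[0,\infty)$, and let $\partial_sF$ be continuous on $\overline\Omega\times(0,\infty)$. Put $\F(u)=\int_\Omega F(x,|\nabla u|)\,dx$. Suppose that $0<\alpha\le1$ and $\F(u^*)\le\F(u)$ for all Lipschitz $u\in\Cc_\alpha$. Then for $|y_1|\le|y_2|\le1$ the function
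$$
D(x',s)=\partial_sF(x',y_2,s)-\partial_sF(x',y_1,s),\qquad x'\in\omega,\quad s>0,
$$
does not depend on $x'$ and is nondecreasing in $s$. If $\alpha<1$, it is constant.
\end{lm}

\begin{proof}
Let $\beta=1$ or $\beta=1/\alpha$. Take a ball $B$ with $\overline B\subset\omega$ and a quadratic polynomial $V(x')$ with negative definite Hessian such that
\begin{equation}\label{V}
V>0\ \ \text{on}\ \overline\omega,\qquad\nabla V\ne0\ \ \text{on}\ \overline B.
\end{equation}
Fix $\zeta\in C_0^\infty(B)$, a function $\gamma$ as above and a small $\delta$. Choose $r<1$ so that $\gamma$ vanishes outside $[-r,r]$. For $0<\eps\le1$ define
$$
u_{\eps,\delta}(x)=\Big(\min\big\{V(x')+\eps\zeta^2(x')\psi_\delta(y),\ M\dist(x,\partial\Omega)\big\}\Big)^\beta.
$$
Here $M$ is independent of $\eps$ and $\delta$, and is so large that on $Q=B\times[-r,r]$ the minimum equals its first entry.

The second derivative of this entry in a direction $(e,\eta)\in\Real^{n-1}\times\Real$ is at most
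$$
-c|e|^2+\eps\big(C|e|^2+C|e|\,|\zeta\eta|-|\zeta\eta|^2\big),\qquad c>0,
$$
which is nonpositive for small $\eps$. The second entry is concave since $\Omega$ is convex. Thus $u_{\eps,\delta}$ is a Lipschitz function in $\Cc_{1/\beta}\subset\Cc_\alpha$.

The function $u_{\eps,0}$ is even in $y$ and nonincreasing in $|y|$. It coincides with $u_{\eps,\delta}$ outside $Q$ and is equimeasurable with it on each segment $\{x'\}\times[-r,r]$. Hence $u_{\eps,\delta}^*=u_{\eps,0}$.

Put $W=V^\beta$ and $\chi=\beta V^{\beta-1}\zeta^2$. Then $u_{\eps,\delta}=W+\eps\chi\psi_\delta+O(\eps^2)$ in $C^1(\overline Q)$, and therefore
$$
|\nabla u_{\eps,\delta}|=|\nabla W|+\eps\,\psi_\delta\,\frac{\nabla W\cdot\nabla\chi}{|\nabla W|}+O(\eps^2)\qquad\text{in}\ Q.
$$
It follows that
\begin{equation}\label{first}
0\le\lim_{\eps\to+0}\frac{\F(u_{\eps,\delta})-\F(u_{\eps,0})}\eps=\int\limits_{-1}^1m(y)(\psi_\delta-\psi_0)\,dy,
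\end{equation}
where the continuous function
$$
m(y)=\int\limits_B\partial_sF(x',y,|\nabla W|)\,\frac{\nabla W\cdot\nabla\chi}{|\nabla W|}\,dx'
$$
does not depend on $\gamma$ or $\delta$.

Substitute (\ref{exp}) into (\ref{first}). Since $\delta$ may have either sign, $\int m\,y\gamma\,dy=0$ for all $\gamma$, so $m$ is even. The terms of order $\delta^2$ then give $-\int_0^1m\,(y\gamma^2)'dy\ge0$, so $m$ is nondecreasing on $[0,1]$. Thus $m(y_2)\ge m(y_1)$, that is,
\begin{equation}\label{D}
\int\limits_BD(x',|\nabla W|)\,\frac{\nabla W\cdot\nabla\chi}{|\nabla W|}\,dx'\ge0.
\end{equation}
By the observation preceding the lemma, (\ref{D}) holds for all nonnegative $\chi\in C_0^\infty(B)$. It also holds for affine $V$ satisfying (\ref{V}): apply it to $V-\sigma|x'|^2$ and let $\sigma\to+0$.

We now make three choices of $V$. In each of them $C$ is a large constant.

First take $\beta=1$ and $V=C\pm sx_i$ with $s>0$ and $i\le n-1$. Then (\ref{D}) gives $\int_BD(x',s)\partial_i\chi\,dx'=0$. Since $B$ is arbitrary and $\omega$ is connected, $D=D(s)$. Consequently, if $W=W(x_1)$ and $W'>0$, then (\ref{D}) says that $D(W'(x_1))$ is nonincreasing in $x_1$ on $B$.

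Next, assume without loss of generality that $0\in\omega$, and let $B$ be a small ball centered at $0$. For $\beta=1$ and $V=C+sx_1-x_1^2$ the function $W'$ strictly decreases, and $W'(0)=s$. Hence $D$ is nondecreasing near every $s>0$.

Finally, let $\beta=1/\alpha>1$ and $V=\lambda(C+x_1)$. Now $W'$ strictly increases, and $\lambda>0$ can be chosen so that $W'(0)=s$. Hence $D$ is also nonincreasing near every $s>0$, and so it is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
We write $p_i=p(x',y_i)$.

For the functional $\J$ we have $D=p_2s^{p_2-1}-p_1s^{p_1-1}$. Monotonicity of $D$ means that
$$
p_2(p_2-1)s^{p_2}\ge p_1(p_1-1)s^{p_1}\qquad\text{for all}\ s>0.
$$
So $p_1=1$ or $p_1=p_2$. With $y_2=1$ this shows that the continuous function $p(x',\cdot)$ takes at most two values. Statement {\bf 1} follows.

For the functional $\I$,
$$
D=\frac s{1+s^2}\,\big(p_2\rho^{p_2}-p_1\rho^{p_1}\big),\qquad\rho=\sqrt{1+s^2}.
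$$
Distinct powers of $\rho$ are linearly independent on $(1,\infty)$. Hence, unless it vanishes identically, the function $p_2\rho^{p_2}-p_1\rho^{p_1}$ determines both $p_1$ and $p_2$. Take $y_1=0$. Since $D$ does not depend on $x'$, for each $y$ either $p(\cdot,y)\equiv p(\cdot,0)$, or both these functions are constant. If $p$ depends on $y$, the second case occurs at least once. Then $p(\cdot,0)$ is constant, and so is every $p(\cdot,y)$.

Further, $D(+0)=0$, and $D(s)$ has the sign of $p_2-p_1$. As $D$ is nondecreasing, $p_2\ge p_1$ whenever $|y_2|\ge|y_1|$. This proves {\bf 2}. For $\alpha<1$ the function $D$ is constant, hence zero, and we obtain {\bf 3}.
\end{proof}

\section{Proof of the inequality for concave functions}

The results on functions in this section are valid also for $n=1$, $\Omega=(-1,1)$.

We begin with sets in $\Real^m\times\Real$, $m\ge1$, whose points are denoted by $(z,y)$. For a set $E$ of finite perimeter, $\partial^*E$ is its reduced boundary and $\nu=(\nu_z,\nu_y)$ is the outer unit normal. Put
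$$
P_{a,N}(E)=\int\limits_{\partial^*E}a(z,y)\,N(\nu)\,d\Hh^m.
$$
As in the method of calibrations, we estimate this quantity from below by means of a vector field. The field will be built from the normals to $E^*$. Its divergence does not vanish, but convexity of $E^*$ gives it the sign we need. The first lemma takes care of the singular points and of the vertical part of $\partial E^*$.

\begin{lm}\label{fields}
Let $K\subset\Real^m\times\Real$ be a nonempty bounded open convex set, symmetric with respect to $\{y=0\}$. There are convex functions $f_j:\Real^m\to\Real$ with Lipschitz gradients such that
\begin{equation}\label{normals}
\frac{(\nabla f_j(z),1)}{\sqrt{1+|\nabla f_j(z)|^2}}\to(\nu_z,|\nu_y|)
\end{equation}
at every point $(z,y)\in\partial K$ where the outer unit normal is unique. In particular, (\ref{normals}) holds $\Hh^m$-a.e.\ on $\partial K$.
\end{lm}

\begin{proof}
Write $K=\{z\in G,\ |y|<h(z)\}$, where $G$ is open and convex, and $h>0$ is concave. Take affine functions supporting $-h$ at a dense sequence of points of $G$. Mollify the maximum of the first $j$ of them, with uniform error at most $1/j$. We get smooth convex functions $g_j$ on $\Real^m$, each with bounded first and second derivatives, which converge to $-h$ pointwise in $G$.

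Let $G_j\subset G$ be increasing compact convex sets whose interiors cover $G$, and let $\pi_j$ be the nearest point projection onto $G_j$. Set
$$
f_j=g_j+\frac{\lambda_j}2\dist^2(\cdot,G_j),\qquad\text{so that}\qquad\nabla f_j(z)=\nabla g_j(z)+\lambda_j(z-\pi_jz).
$$
We take $\lambda_j$ so large that $\lambda_j|z-\pi_jz|\ge j(1+\sup|\nabla g_j|)$ on $\partial G$. The functions $f_j$ are convex, and their gradients are Lipschitz.

Let the normal at $(z,y)\in\partial K$ be unique. If $z\in G$, then $h$ is differentiable at $z$, and $(\nu_z,|\nu_y|)$ is a positive multiple of $(-\nabla h(z),1)$. The convex functions $f_j$ converge to $-h$ in $G$, so $\nabla f_j(z)\to-\nabla h(z)$, see \cite[Theorem 24.5]{R}. This gives (\ref{normals}).

If $z\in\partial G$, consider $e_j=(z-\pi_jz)/|z-\pi_jz|$. We have $e_j\cdot(w-z)\le0$ for all $w\in G_j$. Hence for every limit point $e$ of this sequence the vector $(e,0)$ is an outer normal to $K$ at $(z,y)$. By uniqueness, $(e_j,0)\to\nu$. Now (\ref{normals}) follows from the choice of $\lambda_j$.
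\end{proof}

\begin{lm}\label{sets}
Let $a(z,y)=a_0(z)+b(y)$, where $a_0\ge0$ is continuous on $\Real^m$, and $b\ge0$ is continuous, even and convex on $[-R,R]$. Let $N:\Real^{m+1}\to\Real$ be convex, positively homogeneous of degree one and even in the last variable. Let $E\subset\Real^m\times(-R,R)$ be a bounded set of finite perimeter such that $E^*$ is convex up to a null set. Then
$$
P_{a,N}(E^*)\le P_{a,N}(E).
$$
\end{lm}

\begin{proof}
We may assume that $|E|>0$. Let $K$ be the open convex set equivalent to $E^*$. By uniform approximation we may assume that $a_0$ and $b$ are smooth, and that $N$ is smooth away from the origin. For the latter, approximate the support function $N$ uniformly on the unit sphere by smooth support functions \cite[Section 3.4]{S}, and take their even parts in the last variable.

With $f_j$ from Lemma \ref{fields}, define Lipschitz maps $X_j:\Real^m\to\Real^m$ and $Y_j:\Real^m\to\Real$ by
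$$
(X_j(z),Y_j(z))=(\nabla N)(\nabla f_j(z),1).
$$
They are bounded uniformly in $j$, and
\begin{equation}\label{signs}
Y_j\ge0,\qquad\dv X_j={\rm tr}\big(N''_{zz}(\nabla f_j,1)\,f_j''\big)\ge0\quad\text{a.e.}
\end{equation}
The first inequality holds because $N$ is even and convex in the last variable. The second holds because both matrices are symmetric and nonnegative definite.

For a bounded set $A$ of finite perimeter put
$$
\Lambda_j(A)=\int\limits_{\partial^*A}a\,\big(X_j\cdot\nu_z+Y_j|\nu_y|\big)\,d\Hh^m.
$$
For every $e\ne0$ we have $\nabla N(e)\cdot\xi\le N(\xi)$, with equality when $e$ is a positive multiple of $\xi$. We apply this to $\xi=(\nu_z,|\nu_y|)$ and recall that $\nabla N$ is homogeneous of degree zero. By (\ref{normals}) and dominated convergence,
\begin{equation}\label{cal}
\Lambda_j(E)\le P_{a,N}(E),\qquad\Lambda_j(K)\to P_{a,N}(K).
\end{equation}

It remains to show that $\Lambda_j(K)\le\Lambda_j(E)$. Apply the Gauss--Green formula to the field $(aX_j,0)$, and the slicing formula for $|D_y\chi_A|$ to the term with $Y_j$, see \cite[Sections 3.3, 3.11]{AFP}. This gives
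\begin{equation}\label{slices}
\Lambda_j(A)=\int\limits_{\Real^m}\Big(\dv(a_0X_j)\,|A_z|+\dv X_j\int\limits_{A_z}b\,dy+Y_j\sum_{y\in\partial^*A_z}a(z,y)\Big)dz.
\end{equation}
For a.e.\ $z$ the section $E_z$ is equivalent to a finite union of intervals, and $|E_z|=|K_z|=:2h$. If $h=0$, the integrand in (\ref{slices}) vanishes for both sets.

Let $h>0$. The first term of the integrand is the same for $E$ and for $K$. Since $b$ is even and nondecreasing in $|y|$,
$$
\int\limits_{E_z}b\,dy\ge\int\limits_{-h}^hb\,dy.
$$
If $y_-<y_+$ are the extreme points of $\partial^*E_z$, then $y_+-y_-\ge2h$, and
$$
\sum_{y\in\partial^*E_z}a(z,y)\ge2a_0(z)+b(y_+)+b(-y_-)\ge2a_0(z)+2b\Big(\frac{y_+-y_-}2\Big)\ge2a(z,h).
$$
In view of (\ref{signs}), $\Lambda_j(E)\ge\Lambda_j(K)$. Together with (\ref{cal}) this proves the lemma.
\end{proof}

We pass from sets to functions through subgraphs, as is customary for Steiner symmetrization (cf.\ \cite{CF}).

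\begin{lm}\label{weighted}
Let $a(x)=a_0(x')+b(y)$, where $a_0\ge0$ is continuous on $\overline\omega$, and $b\ge0$ is continuous, even and convex on $[-1,1]$. Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing. If $u\in W^{1,1}_0(\Omega)$ is nonnegative and $u^*$ is concave in $\Omega$, then
$$
\int\limits_\Omega a\,\Phi(|\nabla u^*|)\,dx\le\int\limits_\Omega a\,\Phi(|\nabla u|)\,dx.
$$
\end{lm}

\begin{proof}
Assume that $u\not\equiv0$. The concave function $u^*$ is bounded and positive in $\Omega$. By equimeasurability, $u$ is bounded and positive a.e.\ in $\Omega$.

Let $E=\{(x,t):\ x\in\Omega,\ 0<t<u(x)\}$. Since $u\in W^{1,1}_0(\Omega)$, the chain rule gives, for every smooth vector field $\phi$ on $\Real^{n+1}$,
$$
\int\limits_E\dv\phi\,dx\,dt=\int\limits_\Omega\big(\phi(x,u(x))\cdot(-\nabla u,1)+\phi(x,0)\cdot(0,-1)\big)\,dx.
$$
So $E$ has finite perimeter. The two vector measures on the right are mutually singular, whence
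\begin{equation}\label{graph}
P_{a,N}(E)=\int\limits_\Omega a\,\big(N(-\nabla u,1)+N(0,-1)\big)\,dx,
\end{equation}
where the arguments of $N$ are written in the order $(\nu_x,\nu_t)$. The symmetrization of $E$ along $y$ is equivalent to the subgraph of $u^*$, which is convex. Formula (\ref{graph}) applies to it as well.

Extend $a_0$ to a continuous nonnegative function on $\Real^{n-1}$, and use Lemma \ref{sets} with $z=(x',t)$ and
$$
N(\nu_x,\nu_t)=(|\nu_x|-s\nu_t)_+,\qquad s\ge0.
$$
This function is convex, homogeneous and even in $\nu_y$. The terms $s\int_\Omega a\,dx$ cancel, and we get
$$
\int\limits_\Omega a\,(|\nabla u^*|-s)_+dx\le\int\limits_\Omega a\,(|\nabla u|-s)_+dx.
$$
Finally, $\Phi(r)=\Phi(0)+\int_{[0,\infty)}(r-s)_+d\mu(s)$ with a measure $\mu\ge0$. Integration with respect to $\mu$ finishes the proof.
\end{proof}

\begin{thm}\label{suf}
Let $n\ge1$. Suppose that $p=p(y)$ is even and convex, or that $p$ does not depend on $y$. Then $\I(u^*)\le\I(u)$ for every nonnegative $u\in W^{1,1}_0(\Omega)$ such that $u^*$ is concave in $\Omega$, and in particular for every $u\in\Cc_1$. If $u\in\Cc_1$ and $\I(u^*)=\I(u)<\infty$, then $u=u^*$.
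\end{thm}

\begin{proof}
Put $q=p-1\ge0$ and $\rho=\sqrt{1+r^2}$. We expand the integrand in powers of $q$:
\begin{equation}\label{series}
(1+r^2)^{\frac p2}=\sum_{k=0}^\infty\frac{q^k}{k!}\,\Phi_k(r),\qquad\Phi_k(r)=\rho\ln^k\rho.
\end{equation}
For $k\ge1$ the derivative of $\rho\ln^k\rho$ is $\ln^k\rho+k\ln^{k-1}\rho$, which is nonnegative and nondecreasing for $\rho\ge1$. Since $\rho$ is convex and increasing in $r$, all $\Phi_k$, $k\ge0$, are nonnegative, convex and nondecreasing. Each $q^k$ is either an even convex function of $y$ or a function of $x'$. Thus Lemma \ref{weighted} applies to every term of (\ref{series}), and summation gives (\ref{main}).

Now let $u\in\Cc_1$, $u\not\equiv0$, and $\I(u^*)=\I(u)<\infty$. Then equality holds in every term. For $k=0$ it means that the convex subgraph $E$ of $u$ has the same surface area as $E^*$. This is possible only if $E$ is symmetric with respect to some hyperplane $\{y=c\}$, see \cite[Section 9.1]{G}. The base of $E$ is $\Omega$, so $c=0$ and $u=u^*$.
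\end{proof}

For $p$ independent of $y$ the inequality is known \cite{Br, ET}. We add three remarks on the case $p=p(y)$.

The exponent $p(y)=2+|y|$ satisfies the assumptions of Theorem \ref{suf}. It violates the one-dimensional necessary condition of \cite[Section 4]{BN}, which requires $p''>0$ at smooth points where $p'\ne0$.

Concavity of $u$ on its support would not suffice, since the counterexamples in \cite[Theorem 5]{BN} have this property. For such functions the last term in (\ref{graph}) is integrated over $\{u>0\}$ only, and it no longer cancels.

Finally, let $g$ be any continuous function on $\overline\omega\times[0,\infty)$. Under the assumptions of Theorem \ref{suf}, every minimizer of $\I(u)+\int_\Omega g(x',u)\,dx$ over $\Cc_1$ is Steiner symmetric, because symmetrization preserves the second summand.

\section{On the sharpness of the convexity condition}

\begin{thm}\label{sharp}
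Let $n\ge2$.

{\bf 1}. Let $q\ge0$ be continuous on $[-1,1]$. Inequality (\ref{main}) holds on $\Cc_1$ for all exponents $p=1+\tau q(y)$, $\tau>0$, and all bounded convex domains $\omega$ if and only if $q$ is even and convex.

{\bf 2}. Fix $\omega$ and $\theta>1$. For all sufficiently small $\tau>0$, inequality (\ref{main}) with $p=1+\tau|y|^{1/\theta}$ fails for some Lipschitz $u\in\Cc_1$, although $p$ is even and $(p-1)^\theta$ is convex.
\end{thm}

\begin{proof}
Sufficiency in {\bf 1} is contained in Theorem \ref{suf}. For the remaining statements, fix $\omega$ and put $\varkappa=\Hh^{n-2}(\partial\omega)/|\omega|$. Suppose that (\ref{main}) holds for all Lipschitz $u\in\Cc_1$ with $p=1+\tau q(y)$, for a sequence $\tau\to+0$. By Theorem \ref{nec}, $q$ is even and nondecreasing on $[0,1]$. We claim that
\begin{equation}\label{ode}
q''+\varkappa q'\ge0\qquad\text{in the sense of distributions on}\ (0,1).
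\end{equation}

Let $u\in\Cc_1$ be Lipschitz, $L>0$ and $T=e^{L/\tau}$. As $\tau\to0$,
$$
T^{-1}\I(Tu)=\int\limits_\Omega e^{Lq}\big(T^{-2}+|\nabla u|^2\big)^{\frac{1+\tau q}2}dx\to\int\limits_\Omega e^{Lq}|\nabla u|\,dx.
$$
We apply this to $u_\delta=\min\{\psi_\delta(y),Md(x')\}$ and to $u_\delta^*=u_0$, where $d(x')=\dist(x',\partial\omega)$ and $\psi_\delta$ is taken from Section 2. Then (\ref{main}) yields
\begin{equation}\label{tv}
\int\limits_\Omega e^{Lq}|\nabla u_0|\,dx\le\int\limits_\Omega e^{Lq}|\nabla u_\delta|\,dx.
\end{equation}
Since $\omega$ is convex, $v(t):=|\{x'\in\omega:\ d(x')<t\}|=\varkappa|\omega|t+o(t)$ as $t\to+0$. Hence, as $M\to\infty$,
\begin{multline*}
\int\limits_\Omega e^{Lq}|\nabla u_\delta|\,dx=\int\limits_{-1}^1e^{Lq}\Big(|\psi_\delta'|\big(|\omega|-v(\psi_\delta/M)\big)+Mv(\psi_\delta/M)\Big)dy\\
\to|\omega|\int\limits_{-1}^1e^{Lq}\big(|\psi_\delta'|+\varkappa\psi_\delta\big)\,dy.
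\end{multline*}
So (\ref{tv}) gives $\int e^{Lq}w_\delta\,dy\ge0$, where
$$
w_\delta=|\psi_\delta'|-|\psi_0'|+\varkappa(\psi_\delta-\psi_0).
$$
We have $\int w_\delta\,dy=0$, because $\int|\psi_\delta'|\,dy=2$ and $\psi_\delta^*=\psi_0$. Dividing by $L$ and letting $L\to0$, we obtain $\int qw_\delta\,dy\ge0$.

Now use (\ref{exp}) and the identity $|\psi_\delta'|=-{\rm sign}(y)\,\psi_\delta'$. The term of order $\delta$ in $w_\delta$ is odd and contributes nothing. The term of order $\delta^2$ is even and gives
$$
\int\limits_0^1q\,\big((y\gamma^2)''-\varkappa(y\gamma^2)'\big)\,dy\ge0.
$$
As $\gamma$ is arbitrary, (\ref{ode}) follows.

In statement {\bf 1} we may take large balls for $\omega$, so that $\varkappa\to0$. Then $q$ is convex on $[0,1]$. Being even and nondecreasing on $[0,1]$, it is convex on $[-1,1]$.

In statement {\bf 2}, $q''+\varkappa q'=\theta^{-1}y^{1/\theta-2}(\theta^{-1}-1+\varkappa y)$ is negative for small $y>0$. Thus no sequence of admissible values of $\tau$ can tend to zero.
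\end{proof}

\section{The case of convex bodies}

It is known that centered balls minimize $\int_{\partial E}|x|^2d\Hh^{n-1}$ among sets of given volume \cite{BBMP}. We show that on convex bodies this functional is monotone under each single Steiner symmetrization, and we find all weights with this property.

\begin{thm}\label{bodies}
Let $n\ge2$, and let $a\ge0$ be continuous on $\Real^n$. The inequality
\begin{equation}\label{area}
\int\limits_{\partial K^*}a\,d\Hh^{n-1}\le\int\limits_{\partial K}a\,d\Hh^{n-1}
\end{equation}
holds for all bounded convex domains $K$ if and only if $a(x)=a_0(x')+b(y)$ with $b$ even and convex. It holds for the symmetrizations with respect to all hyperplanes through the origin if and only if $a(x)=c_0+c_1|x|^2$ with $c_0,c_1\ge0$.
\end{thm}

The proof uses a known one-dimensional fact.

\begin{prop}\label{known}
{\rm \cite[Lemma 10]{BN-CV}.} A function $b\in C[-1,1]$ satisfying $b(s)+b(t)\ge b\big(\frac{t-s}2\big)+b\big(\frac{s-t}2\big)$ for all $s,t\in[-1,1]$ is even and convex.
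\end{prop}

\begin{proof}[Proof of Theorem \ref{bodies}]
Let $a=a_0+b$ with $b$ even and convex. We may normalize $b(0)=0$. Then $b\ge0$ and $a_0=a(\cdot,0)\ge0$, so (\ref{area}) follows from Lemma \ref{sets} with $N(\nu)=|\nu|$.

Conversely, let (\ref{area}) hold. The superlevel sets of a concave function are convex. So the coarea formula gives $\int_\Omega a|\nabla u^*|\,dx\le\int_\Omega a|\nabla u|\,dx$ for all Lipschitz $u\in\Cc_1$ and all $\omega$. By Lemma \ref{general} with $F(x,s)=a(x)s$, the difference $a(x',y)-a(x',0)$ does not depend on $x'$ for $|y|\le1$. The weights $a(Rx)$, $R>0$, satisfy (\ref{area}) as well. Hence $a=a_0(x')+b(y)$ in the whole of $\Real^n$.

For $K=\omega\times(s,t)$ the right-hand side of (\ref{area}) equals
$$
2\int\limits_\omega a_0\,dx'+(t-s)\int\limits_{\partial\omega}a_0\,d\Hh^{n-2}+|\omega|\Big(b(s)+b(t)+\varkappa\int\limits_s^tb\,dy\Big).
$$
The first two terms are the same for $K$ and $K^*$. Cancel them, divide by $|\omega|$ and let $\omega$ run through large balls, so that $\varkappa\to0$. We obtain the inequality of Proposition \ref{known} for all real $s,t$. After rescaling, that proposition shows that $b$ is even and convex on $\Real$.

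The weight $c_0+c_1|x|^2$ has the required form in every orthonormal coordinate system. Conversely, a weight which has this form in every such system is invariant under all reflections in hyperplanes through the origin. So $a(x)=\phi(|x|^2)$. The splitting $a=a_0+b$ then means that $\phi(s+t)+\phi(0)=\phi(s)+\phi(t)$ for $s,t\ge0$. Therefore the continuous function $\phi$ is affine, and its coefficients are nonnegative since $a\ge0$.
\end{proof}

\end{document}
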